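# WHAT A CROSS-MODAL TEACHER IS WORTH: A LABEL-BLIND RISK FORMULA AND A NEAR-OPTIMAL RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mixing labels with the outputs of a teacher from another modality may help or harm a student, and no label-blind criterion can tell which. We ask how much such a teacher is worth when it may be used in any way at all. For every class of classifiers and every joint distribution of the two modalities, we determine the minimax excess risk up to one logarithmic factor. The formula reads no labels. It shows that a teacher which is optimal in its own modality leaves the labels to pay only for the part of the student class that this modality cannot predict. A distillation objective with one linear correction attains the formula. A local version covers any given teacher and any loss affine in the label, and for linear students we obtain the risk up to a constant from the canonical correlations. Two limits follow. In the worst case, an optimal teacher can improve a polynomial classification rate only if the maximal correlation of the modalities is one. Methods that see the teacher's modality only through its outputs can be worse than optimal by an arbitrarily large factor.

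## 1 INTRODUCTION

In cross-modal knowledge distillation (CMKD), a teacher that reads one modality supervises a student that reads another (Gupta et al., 2016). Anonymous (2026) computes the gain from mixing labels with teacher outputs. That paper also proves that neither the teacher's risk nor any *label-blind* criterion, meaning a function of the inputs and teacher outputs alone, determines whether mixing helps. These results concern one method. They leave open what the best method can obtain from a teacher, and which property of the two modalities governs it.

A teacher supplies a constraint as well as its outputs. If an RGB teacher is optimal for RGB, its errors are uncorrelated with every function of the image. One such function is the best prediction, from the image, of what a depth student will output. Labels are therefore needed only for what this prediction misses. The constraint holds however inaccurate the teacher is, and mixing does not use it.

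We show that outputs and constraint together have an explicit value. Split each candidate student into a part estimated from labels, a part entrusted to the teacher and a part that is ignored, and charge for each. The cheapest split gives the minimax risk up to a logarithm. The upper bound is elementary. The main work is the converse, which extracts a cheap split from an arbitrary learning rule, with no condition on the geometry of the student class.

The paper makes three contributions.

1. We characterize the minimax risk of CMKD for arbitrary student classes (Theorems 1 and 2), and in closed form for linear students (Theorem 3).
2. We bound what an optimal teacher can guarantee, and prove that its outputs alone do not deliver its value (Theorems 4 and 5).
3. We give a classification rule that attains the formula, with a correction chosen before any label is seen.

## 2 RELATED WORK

**Distillation and cross-modal transfer.** Menon et al. (2021) and Dao et al. (2021) explain why a Bayes teacher helps a student with the same input. Zhou (2026) studies minimax regression assisted by a black box on the same input. Across modalities, Xue et al. (2022) conjecture that shared decisive features govern transfer, and Xie et al. (2025) prove a sufficient condition in an asymptotic Gaussian model. Lu (2023) and Xia & Wainwright (2024) bound the risk of particular procedures. Kwon & Ham (2026) project the teacher onto the student's view, fit the remainder with labels, and beat supervised rates on compositional Hölder classes. We project the student class onto the teacher's view, and prove a lower bound for each class and each input distribution.

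**Auxiliary constraints.** Known moments reduce asymptotic variance through a projection (Anderson, 1957; Imbens & Lancaster, 1994; Robins et al., 1994). Prediction-powered inference corrects a predictor with labeled residuals (Angelopoulos et al., 2023). Kong et al. (2026) use the calibration of a weak model to improve a strong one. Canonical correlations govern multi-view regression when each view nearly suffices for the label (Kakade & Foster, 2007), which we do not assume.

**Learning with a known input distribution.** Covering numbers characterize sample complexity up to polynomial factors in the accuracy (Benedek & Itai, 1991; Hu et al., 2022), which does not determine rates. Hu & Peale (2023) treat a constraint on the labels separately from the benchmark class. Linear estimators are nearly minimax for one linear functional over a convex set (Donoho, 1994). Juditsky & Nemirovski (2020) combine many linear estimates and prove near-optimality for special geometries, such as spectratopes.

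Residual correction and the projection in the linear estimator are thus classical. Our converse also borrows three ideas: building a cover from a learner's outputs (Hopkins et al., 2022), chaining through distributions (Audibert & Bousquet, 2007), and localizing by an offset (Liang et al., 2015). What is new is the rate characterization for all classes, and its consequences for CMKD.

## 3 THE DISTILLATION RISK FORMULA

**Data and teacher.** Let $X=(X^a,X^b)\sim P$ collect the teacher's and the student's inputs. Unlabeled pairs are taken to be plentiful, so $P$ is known. Norms and inner products of functions are under $P$. The teacher is a known function $t\in L^2$ of $X^a$, and we observe $n$ independent labeled pairs $(X_i,y_i)$. Write $h=y-t$ and $g=\mathbb E[h\mid X]$. The letter $C$ denotes universal constants.

**The teacher's gap.** Let $H$ be a closed subspace of $L^2(X^a)$, with orthogonal projection $\Pi$. The teacher's *gap* is $\|\Pi g\|_2$. Its square is the fall in the teacher's squared risk when the best element of $H$ is added to it.

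If $H=L^2(X^a)$, then $\Pi=\mathbb E[\,\cdot\mid X^a]$, and gap zero means a Bayes teacher. If $H$ is spanned by the teacher's last-layer features, gap zero only means that refitting a linear head would not help. If $H=\{0\}$, nothing is assumed.

**Student and risk.** The student class $F$ is a finite set of functions of $X^b$, and no constant depends on its size. Up to a term free of $f$, the loss is $b_f(X^b)-y\,u_f(X^b)$ with $b_f\in L^1$ and $u_f\in L^2$. This covers squared loss ($u_f=2f$), and zero–one and logistic loss with $y=\pm1$ ($u_f=f/2$). The risk is

$$R_g(f)=R^{\rm KD}(f)-\langle g,u_f\rangle,\qquad R^{\rm KD}(f)=\mathbb E[b_f-t\,u_f].\tag{1}$$

The pure distillation objective $R^{\rm KD}$ is known. Let $f_g$ minimize $R_g$, with ties broken in a fixed order, and let $\Delta_g(f)=R_g(f)-R_g(f_g)$ be the excess risk. A *rule* is any map, possibly randomized, from $P$, $t$ and the labeled pairs to a member of $F$.

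**The formula.** Let $Z_n(\phi)=n^{-1}\sum_i\xi_i\phi(X_i)$, with independent uniform signs $\xi_i$. Fix any $f_0\in F$. For a family $U=(w_f)_{f\in F}$ in $L^2$, define

$$W_n(U;\varepsilon)=\inf\Big\{\mathbb E\max_f|Z_n(\phi_f)|+\max_f\big(\varepsilon\|v_f\|_2+\|e_f\|_1\big)\Big\}.\tag{2}$$

The infimum is over all *splits*

$$w_f-w_{f_0}=\phi_f+v_f+e_f,\qquad \phi_f,e_f\in L^2(P),\quad v_f\in H.$$

Labels estimate $\phi_f$, the teacher answers for $v_f$, and $e_f$ is ignored. Write $S_n(U)$ for the same infimum with every $v_f=0$.

For classification, let $y$ and all $f\in F$ take values $\pm1$, under zero–one loss. Let $V_n(\varepsilon)$ be the minimax expected excess risk over all teachers with $|t|\le1$ and all label laws under which the gap is at most $\varepsilon$.

**Theorem 1 (The minimax risk of distillation).** *For every $P$, $F$, $H$, $n\ge1$ and $\varepsilon\ge0$,*

$$\frac{W_n(F;\varepsilon)}{C\log(2n)}\;\le\;V_n(\varepsilon)\;\le\;4\,W_n(F;\varepsilon).$$

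Appendix A proves the upper bound and Appendix B the lower bound. The case $H=\{0\}$ shows that the minimax risk $V_n^{\rm sup}$ without a teacher obeys the same bounds with $S_n(F)$.

Call $F^{\parallel}=(\Pi f)_{f\in F}$ the *shared part* of the class and $F^\perp=(f-\Pi f)_{f\in F}$ its *private part*.

**Corollary 1 (Labels pay for the private part).** *If $H=L^2(X^a)$, then*

$$\max\big\{\tfrac12S_n(F^\perp),\,W_n(F^\parallel;\varepsilon)\big\}\le W_n(F;\varepsilon)\le S_n(F^\perp)+W_n(F^\parallel;\varepsilon),$$

*and $W_n(F^\parallel;\varepsilon)\le2\varepsilon$. In particular, with a Bayes teacher the minimax risk is $S_n(F^\perp)$ up to a factor $C\log(2n)$.*

A Bayes teacher therefore replaces $S_n(F)$ by $S_n(F^\perp)$, and unlabeled pairs determine both. This is consistent with the impossibility results of Anonymous (2026). Those concern the gain of mixing on one problem, whereas Theorem 1 concerns the best guarantee over a family of problems.

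**A given teacher.** Theorem 1 takes the worst teacher with a given gap. We now fix $t$, allow any loss of the above form, and credit the teacher for its accuracy. For $\sigma>0$, let $V_n(t,\sigma,\varepsilon)$ be the minimax expected excess risk over real labels with $|y-t|\le\sigma$ and gap at most $\varepsilon$. Define

$$G=\{\gamma:|\gamma|\le\sigma,\ \|\Pi\gamma\|_2\le\varepsilon\},\qquad N(u)=\inf_{v\in H}\big(\varepsilon\|v\|_2+\sigma\|u-v\|_1\big),$$

$$W_n^{\rm loc}(t,\sigma,\varepsilon)=\sup_{\bar g\in G}\ \inf_{(\phi_f)}\ \mathbb E\max_f\Big[2\sigma|Z_n(\phi_f)|+N(u_f-u_{f_{\bar g}}-\phi_f)-\tfrac18\Delta_{\bar g}(f)\Big].\tag{3}$$

This is Eq. 2 with a discount for students that are far from optimal. It is again label-blind.

**Theorem 2 (The local formula).** *Let $D=\max_{f,f'}\|u_f-u_{f'}\|_1$. For all integers $n,L\ge1$,*

$$V_{Ln}(t,\sigma,\varepsilon)\le16\,W_n^{\rm loc}(t,\sigma,\varepsilon)+2^{1-L}\sigma D,$$

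$$W_n^{\rm loc}(t,\sigma,\varepsilon)\le C\log(2n)\,V_n(t,57\sigma,57\varepsilon).$$

Take $L$ of order $\log n$. The two sides then differ by logarithmic factors in risk and sample size, a polynomially small remainder, and a constant rescaling of $(\sigma,\varepsilon)$. The class need not be convex or well specified.

**Linear students.** Let $x\in\mathbb R^d$ be a function of $X^b$ with $\mathbb E[xx^\top]=I$. Take the class of all $\theta^\top x$, squared loss and $H=L^2(X^a)$. Put $\pi=\mathbb E[x\mid X^a]$, and rotate so that $\mathbb E[\pi\pi^\top]=\operatorname{diag}(\rho_j^2)$ with $\rho_1\ge\dots\ge\rho_d\ge0$. These are the canonical correlations between the student's features and the teacher's modality. The functions

$$p_j=\frac{x_j-\pi_j}{\sqrt{1-\rho_j^2}}\quad(\rho_j<1),\qquad q_j=\frac{\pi_j}{\rho_j}\quad(\rho_j>0)$$

are orthonormal.

**Theorem 3 (The linear case).** *Let $\varepsilon^2=m\sigma^2/n$ with $m\in\{0,\dots,d\}$, and put*

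$$\Phi=\frac{\sigma^2}{n}\Big[\sum_{j=1}^d(1-\rho_j^2)+\sum_{j=1}^m\rho_j^2\Big].$$

*For every teacher, $V_n(t,\sigma,\varepsilon)\le2\Phi$, and $V_n(t,\sigma,0)\le\Phi$ when $m=0$. If $\sum_jp_j^2\le n$ and $\sum_jq_j^2\le n$ almost surely, then $V_n(t,\sigma,\varepsilon)\ge\Phi/1024$.*

Both sums in the condition have mean at most $d$. The three properties of a teacher play separate roles here. Its accuracy sets the noise level $\sigma^2$. Its modality removes $\sum_j\rho_j^2$ dimensions. Its gap restores the $m$ most strongly shared directions.

## 4 THE LIMITS OF A TEACHER AND OF ITS OUTPUTS

Throughout this section $H=L^2(X^a)$.

**A limit set by the modalities.** Let $\rho$ be the largest correlation between a function of $X^a$ and a function of $X^b$. Let $\chi^2$ be the chi-squared divergence of $P$ from the product of its marginals.

**Theorem 4 (A ceiling for all student classes).** *In classification, for every $F$ and $n$,*

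$$V_n^{\rm sup}\le\frac{C\log^2(2n)}{1-\rho^2}\,V_n(0)+\frac{C}{\sqrt n}\qquad\text{if }\rho<1,$$

$$V_n^{\rm sup}\le C\log(2n)\,V_n(0)+8\sqrt{\frac{1+\chi^2}{n}}.$$

If $\rho$ is bounded away from one, Bayes optimality of the teacher cannot improve the exponent of a supervised rate $n^{-\alpha}$ with $\alpha<1/2$. Up to a logarithm, it is also worth no more than $1+\chi^2$ parameters.

**A limit set by the outputs.** Call a rule *output-only* if it reads only $(X_i^b,t(X_i^a),y_i)$ from each labeled pair. It may still know $P$ and $t$ completely. This includes mixing at any data-dependent weight, pseudo-labeling the unlabeled pairs, prediction-powered correction and conditional-mean transfer.

**Theorem 5 (Outputs are not enough).** *Let $0\le\rho<1$ and let $X^b=x$ be uniform on $\{\pm1\}^d$. Obtain $X^a$ by flipping each coordinate independently with probability $(1-\rho)/2$. Let $t$ be any teacher with at most $K$ output values, and suppose*

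$$d\ge\frac{4\log K}{(1-\rho^2)^2},\qquad n\ge\frac{d^2}{(1-\rho^2)^2}.$$

*For the linear student, over labels with $|y-t|\le\sigma$ and gap zero, every output-only rule has worst-case expected excess risk at least $\sigma^2d/(80n)$. The minimax risk is at most $(1-\rho^2)\sigma^2d/n$.*

Appendix B proves both theorems. The ratio in Theorem 5 is unbounded as $\rho\to1$, and the condition on $K$ allows floating-point outputs. The risk $\sigma^2d/n$ is attainable with no assumption on the gap. On this distribution, then, output-only rules gain at most a constant factor from the teacher being optimal.

## 5 A RULE THAT ATTAINS THE FORMULA

> **Algorithm 1: Corrected distillation for classification**
>
> **Input:** $P$, $t$, $H$, $\varepsilon$ and $n$ labeled pairs
>
> *// split the class, using no labels*
> Choose $f-f_0=\phi_f+v_f+e_f$ to minimize Eq. 2, to any desired precision.
>
> *// distill, and correct with the teacher's residuals*
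> **return** a minimizer over $F$ of $\ \hat R(f)=R^{\rm KD}(f)-\frac1{2n}\sum_i(y_i-t_i)\,\phi_f(X_i)$

**The correction.** The simplest split takes $v_f=\lambda\Pi(f-f_0)$ and $e_f=0$. At $\lambda=0$ this is prediction-powered correction. At $\lambda=1$ each residual multiplies only the private part of the student. Any $v_f\in H$ is admissible, so $\Pi f$ may be replaced by an estimate of it in $H$. At gap zero, errors in that estimate affect the variance but add no bias.

**An unknown gap.** Let $H=L^2(X^a)$ and let $n$ be even. Run Algorithm 1 on half the labels at each $\varepsilon_j=2^{1-j}$, $0\le j\le\lceil\log_2n\rceil+1$. Keep the student with the fewest errors on the other half. If the true gap is $\varepsilon$, the expected excess risk is at most

$$C\Big(W_n(F;\varepsilon)+\sqrt{\log\log(4n)/n}\Big).\tag{4}$$

**Why no rule does much better.** Run any good rule on pure noise, and let $\mu$ be the law of its output. A change in the labels that carries $k$ nats of information inflates this law by a factor of about $e^k$ at most. By the minimax theorem, each student is then matched, against all such changes at once, by one mixture dominated by a multiple of $e^k\mu$. Repeating this at $k=n,n/2,\dots$ writes the student as a sum of $O(\log n)$ increments. At each scale, linear statistics estimate all the increments about as accurately as the rule learns. Their sum is $\phi_f$.

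## 6 CONCLUSION

The worst-case value of a cross-modal teacher can be read from unlabeled pairs, once its error level and its gap are specified. A well-trained teacher removes the part of the student class that its modality predicts. One linear correction collects this gain in classification, and every other rule can improve on its guarantee by at most a logarithmic factor.

**Limitations and future work.** We do not determine whether the logarithms are needed. The results are minimax, treat $P$ as known, and concern rules that return a member of $F$. The lower bound of Theorem 1 uses a constant teacher, and informative teachers are covered by Theorems 2 and 3, where accuracy is measured by a uniform bound. The optimal split solves a convex program that may be very large. We report no experiments.

## REFERENCES

T. W. Anderson. Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *JASA*, 52, 1957.

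A. N. Angelopoulos, J. C. Duchi, and T. Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453, 2023.

Anonymous. Whether to distill across modalities: An exact gain identity and a decision rule. arXiv:2612.33771, 2026.

J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 8, 2007.

G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86, 1991.

T. Dao, G. M. Kamath, V. Syrgkanis, and L. Mackey. Knowledge distillation as semiparametric inference. arXiv:2104.09732, 2021.

D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

S. Gupta, J. Hoffman, and J. Malik. Cross modal distillation for supervision transfer. In *CVPR*, 2016.

M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *COLT*, 2022.

L. Hu and C. Peale. Comparative learning: A sample complexity theory for two hypothesis classes. In *ITCS*, 2023.

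L. Hu, C. Peale, and O. Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. In *ALT*, 2022.

G. W. Imbens and T. Lancaster. Combining micro and macro data in microeconometric models. *Review of Economic Studies*, 61, 1994.

A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. *Electronic Journal of Statistics*, 14, 2020.

S. M. Kakade and D. P. Foster. Multi-view regression via canonical correlation analysis. In *COLT*, 2007.

Y. Kong, M. Song, Y. Wang, and Y. Wu. Calibration without ground truth. arXiv:2601.19862, 2026.

O.-R. Kwon and D. Ham. Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403, 2026.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

Z. Lu. A theory of multimodal learning. arXiv:2309.12458, 2023.

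A. K. Menon, A. S. Rawat, S. Reddi, S. Kim, and S. Kumar. A statistical perspective on distillation. In *ICML*, 2021.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 89, 1994.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

E. Xia and M. J. Wainwright. Prediction aided by surrogate training. arXiv:2412.09364, 2024.

R. Xie, Y. Xu, and G. Sanguinetti. Information-theoretic criteria for knowledge distillation in multimodal learning. arXiv:2510.13182, 2025.

Z. Xue, Z. Gao, S. Ren, and H. Zhao. The modality focusing hypothesis: Towards understanding crossmodal knowledge distillation. arXiv:2206.06487, 2022.

Y. Zhou. Black-box assisted regression: Phase transitions and minimax optimality. arXiv:2606.25743, 2026.

## A THE RULES IN FULL

Write $\mathbb E_n$ for the sample average. If $|h|\le\sigma$, then for any constants $c_f$,

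$$\mathbb E\max_f\big[|(\mathbb E_n-\mathbb E)h\phi_f|+c_f\big]\le\mathbb E\max_f\big[2|\mathbb E_n\xi h\phi_f|+c_f\big]\le\mathbb E\max_f\big[2\sigma|Z_n(\phi_f)|+c_f\big].\tag{5}$$

The first step is symmetrization, with $c_f/2$ assigned to each of the two samples. For the second, the expectation over $\xi$ is convex and even in each $h_i$, so it is largest at $|h_i|=\sigma$.

**Theorem 1, upper bound.** Here $u_f=f/2$ and $|h|\le2$. By Eq. 1,

$$2\big(\hat R(f)-R_g(f)\big)=\langle g,f_0\rangle+\langle g,v_f+e_f\rangle-(\mathbb E_n-\mathbb E)h\phi_f.$$

The first term does not depend on $f$. The minimizer of $\hat R$ therefore has excess risk at most

$$\max_f|\langle g,v_f+e_f\rangle|+\max_f|(\mathbb E_n-\mathbb E)h\phi_f|.$$

We have $|\langle g,v_f\rangle|=|\langle\Pi g,v_f\rangle|\le\varepsilon\|v_f\|_2$ and $|\langle g,e_f\rangle|\le2\|e_f\|_1$. Apply Eq. 5 and take the infimum over splits. ∎

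**Theorem 2, upper bound.** Abbreviate $W=W_n^{\rm loc}(t,\sigma,\varepsilon)$. The rule keeps a guess $g_l\in G$, starting at $g_0=0$, and uses $n$ fresh samples in each round $l=0,\dots,L-1$.

In round $l$, put $w_f=u_f-u_{f_{g_l}}$ and choose $(\phi_f)$ to minimize Eq. 3 at $\bar g=g_l$. Let $g_{l+1}$ minimize over $G$ the misfit

$$M_l(\gamma)=\max_f\big[|\mathbb E_nh\phi_f-\langle\gamma,w_f\rangle|-\tfrac18\Delta_{g_l}(f)\big].$$

The rule returns $f_{g_L}$. Only the finitely many numbers $\langle\gamma,u_f\rangle$ matter, so restricting the guesses to a finite net makes these choices measurable. We omit the arbitrarily small errors from the net and from the infimum.

The true $g$ lies in $G$, so $|\langle g,u\rangle|\le N(u)$ for every $u$. Eq. 5 then gives $\mathbb EM_l(g)\le W$. Since $M_l(g_{l+1})\le M_l(g)$,

$$|\langle g-g_{l+1},w_f\rangle|\le2M_l(g)+\tfrac14\Delta_{g_l}(f)\le2M_l(g)+\tfrac12\Delta_g(f)+\tfrac14d_l,$$

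where $d_l=\max_f[\Delta_{g_l}(f)-2\Delta_g(f)]$. With $f'=f_{g_{l+1}}$, every $f$ satisfies

$$\begin{aligned}0\le\Delta_{g_{l+1}}(f)&=\Delta_g(f)-\Delta_g(f')+\langle g-g_{l+1},w_f-w_{f'}\rangle\\&\le\tfrac32\Delta_g(f)-\tfrac12\Delta_g(f')+4M_l(g)+\tfrac12d_l.\end{aligned}$$

Hence $d_{l+1}\le4M_l(g)+d_l/2$. Taking $f=f_g$ also gives $\Delta_g(f')\le8M_l(g)+d_l$. Eq. 1 gives $d_0\le\sigma D$, so $\mathbb Ed_l\le8W+2^{-l}\sigma D$. Take $l=L-1$. ∎

**Theorem 3, upper bound.** The excess risk of $\theta$ is $|\theta-\theta^*|^2$, where $\theta_j^*=\mathbb E[x_jt]+\langle g,x_j\rangle$. Use

$$\hat\theta_j=\mathbb E[x_jt]+\mathbb E_n\big[h\,(x_j-\pi_j\mathbf 1\{j>m\})\big].$$

The variance of $\hat\theta_j$ is at most $\sigma^2/n$ for $j\le m$, and at most $\sigma^2(1-\rho_j^2)/n$ for $j>m$. These bounds sum to $\Phi$. By Bessel's inequality, with $\rho_{d+1}=0$, the squared bias is

$$\sum_{j>m}\langle\Pi g,\pi_j\rangle^2\le\rho_{m+1}^2\varepsilon^2\le\frac{\sigma^2}{n}\sum_{j\le m}\rho_j^2.$$

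This is at most $\Phi$, and it vanishes when $m=0$. ∎

## B PROOFS

We use Sion's minimax theorem (Sion, 1958) in the following form. Let a real function on a product of convex sets be convex and lower semicontinuous in the minimized variable, and concave and upper semicontinuous in the maximized variable. If one of the sets is compact, the infimum and supremum may be exchanged.

We also use the fact that two laws on $\{-s,s\}$ with means $m_1$ and $m_0$ satisfy

$$\mathrm{KL}\le\chi^2=\frac{(m_1-m_0)^2}{s^2-m_0^2}.\tag{6}$$

For $k>0$, define

$$G_k=\{\gamma\in G:\|\gamma\|_2^2\le k\sigma^2/n\},\qquad N_k(u)=\max_{\gamma\in G_k}\langle\gamma,u\rangle.$$

These sets are symmetric, convex and weakly compact in $L^2$, and $G_k=G$ for $k\ge n$.

**Lemma 1 (Duality).** *For $u\in L^2$,*

$$N(u)=\max_{\gamma\in G}\langle\gamma,u\rangle,\qquad N_k(u)=\min_{\phi\in L^2}\Big[\sigma\sqrt{k/n}\,\|\phi\|_2+N(u-\phi)\Big].$$

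*Proof.* Write $\sigma\|u-v\|_1=\max_{|\gamma|\le\sigma}\langle\gamma,u-v\rangle$ and exchange the infimum and maximum. The quantity $\inf_{v\in H}(\varepsilon\|v\|_2-\langle\gamma,v\rangle)$ is $0$ if $\|\Pi\gamma\|_2\le\varepsilon$, and $-\infty$ otherwise. This proves the first identity. The same exchange over $\gamma\in G$ and $\phi\in L^2$ proves the second. Its minimum is attained because the objective is convex, continuous and coercive. ∎

**Lemma 2 (Every rule yields a split).** *Let $\kappa,s>0$, and let $c,m_0\in L^2(P)$ satisfy $|m_0|+\kappa\sigma\le s$. For $\gamma\in G$, let $Q_\gamma$ be the law under which $y\in\{c-s,c+s\}$ has conditional mean $c+m_0+\kappa\gamma$ given $X$. Suppose a rule using $n$ samples has expected excess risk at most $V$ under every $Q_\gamma$.*

*Let $\Delta$ be the excess risk under $Q_0$, and let $f_0$ be any student with $\Delta(f_0)=0$. Put $J=\lceil\log_2n\rceil+3$ and*

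$$A(f)=\frac{\Delta(f)+4(J+1)V}{\kappa}.$$

*Then there are functions $\phi_f$ and a random variable $Y\ge0$ with $\mathbb EY\le640V/\kappa$ such that, for all $f$,*

$$N(u_f-u_{f_0}-\phi_f)\le A(f),\qquad\sigma|Z_n(\phi_f)|\le3A(f)+Y.$$

*Proof.* Let $\nu_\gamma$ be the law of the rule's output under $Q_\gamma$, and put $\mu=\nu_0$. Write $\Delta^\gamma$ for the excess risk under $Q_\gamma$. For a distribution $\nu$ on $F$, let $u_\nu$, $\Delta(\nu)$ and $\Delta^\gamma(\nu)$ denote averages. For all $f,f'$,

$$\Delta^\gamma(f')\ge\Delta^\gamma(f')-\Delta^\gamma(f)=\Delta(f')-\Delta(f)+\kappa\langle\gamma,u_f-u_{f'}\rangle.\tag{7}$$

Since $s^2-m_0^2\ge\kappa^2\sigma^2$, Eq. 6 gives $\chi^2(Q_\gamma\|Q_0)\le\|\gamma\|_2^2/\sigma^2$. By independence and data processing,

$$1+\chi^2(\nu_\gamma\|\mu)\le(1+k/n)^n\le e^k\qquad(\gamma\in G_k).\tag{8}$$

*Step 1: one mixture for all perturbations of a given size.* Let $\mathcal D_k$ be the set of distributions $\nu$ on $F$ with $\nu\le4e^k\mu$ pointwise. Fix $\gamma\in G_k$. By Eq. 8 and Markov's inequality, the set $\{\nu_\gamma\le2e^k\mu\}$ has $\nu_\gamma$-probability at least $1/2$. Conditioning $\nu_\gamma$ on it gives $\nu\in\mathcal D_k$. Since $\Delta^\gamma\ge0$, we have $\Delta^\gamma(\nu)\le2V$. By Eq. 7, for each $f$,

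$$\kappa\langle\gamma,u_f-u_\nu\rangle+\Delta(\nu)-\Delta(f)\le2V.$$

The left side is affine in $\gamma$ and in $\nu$, and $\mathcal D_k$ is compact and convex. By the minimax theorem, for each $f$ a single $\nu\in\mathcal D_k$ works for all $\gamma\in G_k$:

$$\kappa N_k(u_f-u_\nu)\le2V+\Delta(f)-\Delta(\nu).\tag{9}$$

*Step 2: the smallest size.* Let $\gamma\in G_{1/8}$. By Eq. 8, the bound $\mathrm{KL}\le\log(1+\chi^2)$ and Pinsker's inequality, both $\nu_\gamma$ and $\nu_{-\gamma}$ are within $1/4$ of $\mu$ in total variation. So the measure $\min(\nu_\gamma,\nu_{-\gamma})$ has mass at least $1/2$. The integral of $\Delta^\gamma+\Delta^{-\gamma}$ against it is at most $2V$. Hence some $f'$ has $\Delta^\gamma(f')+\Delta^{-\gamma}(f')\le4V$.

Add Eq. 7 at $(\gamma,f)$ to Eq. 7 at $(-\gamma,f_0)$. The terms in $u_{f'}$ cancel and $\Delta(f')\ge0$. Maximizing over $\gamma$ gives

$$\kappa N_{1/8}(u_f-u_{f_0})\le4V+\Delta(f).\tag{10}$$

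*Step 3: the chain.* Let $k_j=2^{j-3}$ for $0\le j\le J$, so that $N_{k_J}=N$. Let $\nu_{0,f}$ be the point mass at $f_0$. For $j\ge1$, let $\nu_{j,f}$ be the mixture of Eq. 9 at $k=k_j$. Put

$$r_j(f)=u_f-u_{\nu_{j,f}},\qquad a_j(f)=N_{k_j}(r_j(f)).$$

Eqs. 9 and 10 give $\kappa a_j(f)\le4V+\Delta(f)-\Delta(\nu_{j,f})$ for every $j$. Since $\Delta(\mu)\le V$,

$$\sum_f\mu(f)\,a_j(f)\le5V/\kappa.\tag{11}$$

Given $f$, start a Markov chain at $F_{J+1}=f$ and draw $F_j\sim\nu_{j,F_{j+1}}$ for $j=J,\dots,0$. It ends at $F_0=f_0$. Write $\mathsf E_f$ for expectation over this chain, which does not involve the sample. Telescoping gives

$$u_f-u_{f_0}=\sum_{j=0}^J\mathsf E_f\,r_j(F_{j+1}),\qquad\sum_{j=0}^J\mathsf E_f\,a_j(F_{j+1})\le A(f).\tag{12}$$

For $j<J$, the law of $F_{j+1}$ is a mixture of members of $\mathcal D_{2k_j}$. It is therefore at most $4e^{2k_j}\mu$, whatever the starting point.

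*Step 4: a linear statistic for each increment.* Fix $j<J$ and $f'\in F$, and abbreviate $k=k_j$, $r=r_j(f')$ and $a=a_j(f')$. Lemma 1 gives $\phi$ with

$$\sigma\sqrt{k/n}\,\|\phi\|_2+N(r-\phi)=a.$$

Let $\psi=\psi_j(f')$ be $\phi$ clipped to $[-M,M]$, where $M=\sqrt{n/k}\,\|\phi\|_2$. If $\phi\neq0$, then $|\phi-\psi|\le\phi^2/M$. So in all cases $\|\phi-\psi\|_1\le\sqrt{k/n}\,\|\phi\|_2$. Since $N$ is a seminorm bounded by $\sigma\|\cdot\|_1$,

$$N(r-\psi)\le a,\qquad\sigma\|\psi\|_2\le a\sqrt{n/k},\qquad\sigma\|\psi\|_\infty\le an/k.\tag{13}$$

For $j=J$ take $\psi=0$, so that the first inequality still holds. Define

$$\phi_f=\sum_{j<J}\mathsf E_f\,\psi_j(F_{j+1}).$$

Eqs. 12 and 13 give $N(u_f-u_{f_0}-\phi_f)\le A(f)$.

*Step 5: uniform control.* For $j<J$, let $\zeta=\zeta_j(f')=k\sigma Z_n(\psi)/a$, with $\zeta=0$ if $a=0$. By Eq. 13, $\zeta$ is a sum of independent symmetric variables bounded by $1$, with total variance at most $k$. Since $\cosh w\le1+w^2$ on $[-1,1]$, we have $\mathbb Ee^{|\zeta|}\le2e^k$. The inequality $z\le3k+e^{z-3k}$ gives

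$$\sigma|Z_n(\psi)|\le3a+\frac ak\,e^{|\zeta|-3k}.$$

Average over $F_{j+1}$ and sum over $j$. Use Eq. 12 on the first term and the bound $4e^{2k_j}\mu$ on the second. This gives $\sigma|Z_n(\phi_f)|\le3A(f)+Y$, where

$$Y=\sum_{j<J}\frac{4e^{-k_j}}{k_j}\sum_{f'}\mu(f')\,a_j(f')\,e^{|\zeta_j(f')|}$$

does not depend on $f$. By Eq. 11, $\mathbb EY\le(40V/\kappa)\sum_jk_j^{-1}\le640V/\kappa$. ∎

**Theorem 1, lower bound.** Take any rule with worst-case expected excess risk $V$, and give it the teacher $t=0$. Apply Lemma 2 with $c=m_0=0$ and $\sigma=\kappa=s=1$. Each $Q_\gamma$ has labels $\pm1$ and gap at most $\varepsilon$. Under $Q_0$ all students have equal risk, so $\Delta=0$ and $f_0$ is arbitrary.

Use $2\phi_f$ as the label part of $f-f_0=2(u_f-u_{f_0})$, and split the remainder according to the definition of $N$. This gives

$$W_n(F;\varepsilon)\le2\big[16(J+1)+640\big]V\le(32\log_2n+1440)\,V.\qquad∎$$

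**Theorem 2, lower bound.** Take any rule with worst-case expected excess risk $V$ at parameters $(57\sigma,57\varepsilon)$, and fix $\bar g\in G$. Apply Lemma 2 with $c=t$, $m_0=\bar g$, $\kappa=56$, $s=57\sigma$ and $f_0=f_{\bar g}$. Each $Q_\gamma$ has $|y-t|=57\sigma$ and gap at most $57\varepsilon$. The bracket in Eq. 3 is at most

$$7A(f)+2Y-\tfrac18\Delta_{\bar g}(f)=\tfrac12(J+1)V+2Y.$$

Take expectations and the supremum over $\bar g$. ∎

**Corollary 1.** A conditional expectation given $X^a$ or $X^b$ contracts $L^1$ and $L^2$. By Jensen's inequality it also does not increase $\mathbb E\max_f|Z_n(\phi_f)|$. Applying $\Pi$ to a split of $F$ therefore gives a split of $F^\parallel$ of no greater cost. Applying $I-\Pi$ removes $v_f$ and at most doubles the other two terms. This proves the first inequality.

Adding a split of $F^\perp$ to a split of $F^\parallel$ proves the second. Taking $v_f=\Pi(f-f_0)$ gives the bound $2\varepsilon$. ∎

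**Eq. 4.** The gap is at most $2$, so some grid point satisfies $\varepsilon\le\varepsilon_j\le\max(2\varepsilon,1/n)$. By definition $W_n(F;2\varepsilon)\le2W_n(F;\varepsilon)$. By Corollary 1, $W_n(F;1/n)\le2W_n(F;\varepsilon)+2/n$. Averaging out half the signs gives $W_{n/2}\le2W_n$.

So the student trained at $\varepsilon_j$, with a split within $1/n$ of optimal, has expected excess risk at most $C(W_n(F;\varepsilon)+1/n)$. By Hoeffding's maximal inequality, selecting among $O(\log n)$ students on the other half adds at most $C\sqrt{\log\log(4n)/n}$. ∎

**Theorem 4.** Let $\Pi_b=\mathbb E[\,\cdot\mid X^b]$ and $T=\Pi_b\Pi$. For $w=f-f_0$, write $w^\perp=w-\Pi w$. Then $w=\Pi_bw^\perp+Tw$, and iterating gives

$$w=\sum_{l<L}T^l\Pi_bw^\perp+\mathbb Ew+T^L(w-\mathbb Ew).$$

Each $T^l\Pi_b$ is a product of conditional expectations, so it does not increase $S_n$. The constants $\mathbb Ew\in[-2,2]$ cost at most $2/\sqrt n$ as a label part. The last term has $L^2$ norm at most $2\rho^{2L}$ and is placed in $e_f$. Hence

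$$S_n(F)\le L\,S_n(F^\perp)+2/\sqrt n+2\rho^{2L}.$$

Theorem 1 and Corollary 1 give $V_n^{\rm sup}\le4S_n(F)$ and $S_n(F^\perp)\le C\log(2n)V_n(0)$. Taking $L=\lceil\log(2n)/(1-\rho^2)\rceil$ proves the first bound.

For the second, we may assume $\chi^2<\infty$. Let $p$ be the density of $P$ with respect to the product of its marginals. Then $Tw(x^b)=\langle\Pi w,p(\cdot,x^b)\rangle$, where $\|\Pi w\|_2\le2$ and $\mathbb E\|p(\cdot,X^b)\|_2^2=1+\chi^2$. Cauchy–Schwarz gives

$$\mathbb E\max_f|Z_n(Tw)|\le2\sqrt{(1+\chi^2)/n}.$$

From $w=\Pi_bw^\perp+Tw$ we get $S_n(F)\le S_n(F^\perp)+2\sqrt{(1+\chi^2)/n}$. Conclude as before. ∎

The last two proofs use Assouad's argument. Suppose two sample laws are at total variation distance $\tau$, and their values of $\theta_j^*$ differ by $\delta$. Then any estimate of $\theta_j^*$ has mean squared error, averaged over the two laws, at least

$$(1-\tau)\,\delta^2/4.\tag{14}$$

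Indeed, the two squared errors sum to at least $\delta^2/2$, and the laws share mass $1-\tau$.

**Theorem 3, lower bound.** For uniformly random signs $\omega_j$, take labels $y\in\{t-\sigma,t+\sigma\}$ with

$$g_\omega=\frac\sigma4\,(I-\Pi)\sin\Big(\sum_j\frac{\omega_jp_j}{\sqrt n}\Big).$$

Then $|g_\omega|\le\sigma/2$ and the gap is zero. Flipping one sign changes $g_\omega$ by at most $\sigma/(2\sqrt n)$ in $L^2$. By Eq. 6, the two sample laws have KL divergence at most $1/3$, so $\tau\le1/2$.

Changing $\omega_j$ from $-1$ to $1$ changes $\theta_j^*$ by

$$\frac\sigma2\sqrt{1-\rho_j^2}\ \mathbb E\Big[p_j\sin\Big(\frac{p_j}{\sqrt n}\Big)\cos\Big(\sum_{l\ne j}\frac{\omega_lp_l}{\sqrt n}\Big)\Big].$$

Averaged over the other signs, the cosine becomes

$$\prod_{l\ne j}\cos(p_l/\sqrt n)\ge1-\sum_l\frac{p_l^2}{2n}\ge\frac12.$$

Also $p_j\sin(p_j/\sqrt n)\ge p_j^2/(2\sqrt n)$. So the average change is at least $\sigma\sqrt{1-\rho_j^2}/(8\sqrt n)$. By Eq. 14 and Jensen's inequality, the average risk is at least $\sigma^2\sum_j(1-\rho_j^2)/(512n)$.

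Next take $g_\omega=\frac\sigma4\sin\big(\sum_{j\le m}\omega_jq_j/\sqrt n\big)$. This is a function of $X^a$ with $\|g_\omega\|_2^2\le m\sigma^2/(16n)\le\varepsilon^2$, and $\langle g_\omega,x_j\rangle=\rho_j\langle g_\omega,q_j\rangle$. The same computation gives the bound $\sigma^2\sum_{j\le m}\rho_j^2/(512n)$. The larger of the two bounds is at least $\Phi/1024$. ∎

**Theorem 5.** Write $a=X^a$. Then $\pi=\rho a$ and every $\rho_j$ equals $\rho$, so Theorem 3 gives the upper bound.

For the lower bound, take uniformly random signs $\omega_j$ and labels $y\in\{t-\sigma,t+\sigma\}$ with

$$g_\omega=\frac{\sigma}{4\sqrt n}\sum_j\omega_jw_j,\qquad w_j=\frac{x_j-\rho a_j}{1-\rho^2}.$$

The gap is zero, and the condition on $n$ gives $|g_\omega|\le\sigma/2$. Flipping $\omega_j$ changes $\theta_j^*$ by $\sigma/(2\sqrt n)$.

An output-only rule observes $(x,t,h)$, whose law depends on $\omega$ only through $\mathbb E[g_\omega\mid x,t]$. Put $\eta_j=\mathbb E[a_j\mid x,t]-\mathbb E[a_j\mid x]$. Then

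$$\mathbb E[w_j\mid x,t]=x_j-\frac{\rho\,\eta_j}{1-\rho^2},\qquad\big\|\mathbb E[w_j\mid x,t]\big\|_2^2=1+\frac{\rho^2\,\mathbb E\eta_j^2}{(1-\rho^2)^2}.$$

The $a_j$ are independent given $x$. With $I$ denoting mutual information, Pinsker's inequality therefore gives

$$\sum_j\mathbb E\eta_j^2\le2\sum_jI(a_j;t\mid x)\le2I(a;t\mid x)\le2\log K.$$

By the condition on $d$, the squared norm above is at most $2$ for at least $d/2$ indices $j$. For each of them, Eq. 6 shows that flipping $\omega_j$ gives observed sample laws with KL divergence at most $2/3$. Hence $\tau\le1/\sqrt3$. Summing Eq. 14 over these indices gives average risk at least

$$\frac d2\cdot\frac{1-1/\sqrt3}{4}\cdot\frac{\sigma^2}{4n}\ge\frac{\sigma^2d}{80n}.\qquad∎$$
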